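# Secure Strong Coordination Beyond Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes linked by a discrete memoryless wiretap channel use common randomness to strongly coordinate a source and an action, both of which must remain strongly secret. The known inner bounds keep the source variables independent of the channel variables. We prove a larger inner bound. On *regular* channels, which include all physically degraded channels and all channels with conditionally independent outputs, it allows any single-letter dependence between the coordinated pair and the eavesdropper's output. We also prove an outer bound for every channel. The bounds meet when the target is the input–output distribution of the legitimate channel at capacity, provided that the channel is regular and the legitimate channel is less noisy and nondegenerate. The optimal rate of common randomness is then $I(XY;Z)$. Separation needs exactly $H(Y|XZ)$ more, and the ratio of the two rates is unbounded.

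## I. Introduction

Strong coordination asks the nodes of a network to produce actions that are statistically indistinguishable from an i.i.d. target. Secrecy constraints were first studied for noiseless links [2], [3]. Cervia, Bassi and Skoglund [1] considered a wiretap channel with input $X$, legitimate output $Y$ and eavesdropper's output $Z$. They proved an inner bound, and showed that it is tight for lossless reconstruction over a more capable channel. Ramachandran, Oechtering and Skoglund [4] extended the bound to two encoders, and obtained an outer bound and a tight result for deterministic legitimate links.

Both inner bounds obtain secrecy by making the source $U$ and the action $V$ independent of the channel variables. The channel noise is then discarded, although it could supply some of the randomness that $V$ requires. Without an eavesdropper, this noise is known to be useful [5], [7]. With an eavesdropper, using it generally correlates $(U,V)$ with $Z$.

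We show that on regular channels (Definition 2) this correlation can be removed at a price of $I(UV;Z)$ bits of common randomness. A secret permutation of the source positions hides everything about $(U^n,V^n)$ except its joint type. The type can still leak a nonvanishing amount of information, and neither node knows it. We split its fluctuation into a part that the decoder can compute and cancel, and a residual that the encoder can hide by slightly randomizing the input statistics.

The results are as follows.

- Theorem 1 is an inner bound that contains [1, Thm. 1] for every channel. Theorem 2 is an outer bound for every channel.
- Corollary 1 gives the optimal rate for the target matched to a regular, less noisy, nondegenerate channel. Here the earlier bound can be off by an unbounded factor.
- Corollary 2 treats physically degraded channels. If such a channel is nondegenerate and uses all inputs at capacity, then [1, Thm. 1] is tight for all sources and targets if and only if $Y$ is a function of $(X,Z)$.

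We do not determine the region for all channels and targets.

Section II collects the tools. Section III presents the model and the results and relates them to earlier work. Section IV contains the proofs.

## II. Preliminaries

Alphabets are finite, logarithms are binary, and $\mathbb V$ is half the $\ell_1$ distance. We ignore the rounding of codebook sizes. The *count* $N$ of a sequence lists the number of occurrences of each letter. Subscripts on $N$ denote marginals, and $\langle N,f\rangle=\sum_aN(a)f(a)$. For a distribution $p$, let $\Sigma(p)=\operatorname{diag}(p)-pp^{\mathsf T}$. The symbol $\varepsilon_n$ stands for any quantity bounded by $e^{-\Omega(\sqrt n)}$.

We use two standard facts.

- Distributions on $\mathcal A$ at distance $\epsilon\le1/4$ have entropies within $2\epsilon\log\frac{|\mathcal A|}{2\epsilon}$ [10, Lemma 2.7].
- Shifting a Gaussian by $s$ along its support changes it by $O(|s|/\sqrt\lambda)$ in total variation, where $\lambda$ is the least positive eigenvalue of its covariance. A relative change $\epsilon$ in the covariance changes it by $O(\epsilon)$. Both follow from Pinsker's inequality.

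The next two lemmas are also standard. The first is a version of soft covering [2].

**Lemma 1.** Let $\Lambda_1,\dots,\Lambda_M$ be independent, let $\kappa$ be a kernel, and let $O_j\sim\kappa(\cdot|\Lambda_j)$. Put $\nu=\frac1M\sum_j\kappa(\cdot|\Lambda_j)$. For every distribution $\mu$ and every $\gamma>0$,
$$\mathbb E\,\mathbb V(\nu,\mathbb E\nu)\le\frac1M\sum_j\mathbb P\{\kappa(O_j|\Lambda_j)>\gamma\mu(O_j)\}+\sqrt{\gamma/M}.$$

*Proof.* The part of $\kappa$ on which $\kappa>\gamma\mu$ contributes at most the first term. The remaining part of $\nu(o)$ has variance at most $\gamma\mu(o)\mathbb E\nu(o)/M$. Sum the square roots over $o$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** Fix linear coordinates that map the integer vectors on $\mathcal A$ with sum $m$ bijectively onto $\mathbb Z^{|\mathcal A|-1}$. Round $\mathcal N(mp,m\Sigma(p))$ to the nearest integers in these coordinates. The result is within $O(m^{-1/2}\log^3m)$ of the multinomial distribution $\operatorname{Mult}(m,p)$, uniformly over $p$ with entries bounded away from zero.

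*Proof.* Within distance $\sqrt m\log m$ of $mp$, Stirling's formula shows that the multinomial mass equals the Gaussian density times $1+O(m^{-1/2}\log^3m)$. There the density varies by a factor $1+O(m^{-1/2}\log m)$ over a rounding cell. Elsewhere both distributions have total mass $e^{-\Omega(\log^2m)}$. ∎

## III. System Model and Main Results

### A. System Model

The source $U^n$ is i.i.d. with distribution $\bar P_U$, taken to have full support. The encoder and the decoder share $C$, which is uniform on $2^{nR_0}$ values and independent of $U^n$. The encoder generates $X^n$ from $(U^n,C)$ and sends it through the memoryless channel $\bar P_{YZ|X}$. The decoder generates $V^n$ from $(Y^n,C)$, and the eavesdropper sees only $Z^n$. Both nodes may randomize locally, as they do in the scheme of [1] and in the model of [4].

**Definition 1 ([1]).** A pair $(\bar P_{V|U},R_0)$ is achievable if some sequence of codes satisfies
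$$\mathbb V(P_{U^nV^n},\bar P_{UV}^{\otimes n})\to0,\qquad I(U^nV^n;Z^n)\to0.$$
The closure of the set of achievable pairs is denoted by $\mathcal S$.

All regions below are restricted to $R_0\ge0$. Our benchmark is the *separation region* $\mathcal S_{\rm sep}$. It consists of the pairs for which there are Markov chains $U-W-V$ and $T-X-(Y,Z)$, and a function $Q$ of $T$, such that
$$I(U;W)\le I(T;Y),\tag{1}$$
$$R_0\ge I(UV;W)-I(T;Y|Q)+I(T;Z|Q).\tag{2}$$
The inner bound [1, Thm. 1] is the case of constant $Q$.

The legitimate channel is *less noisy* if $I(Q;Y)\ge I(Q;Z)$ for all $Q-X-(Y,Z)$. In that case $T=X$ and constant $Q$ are optimal, so $\mathcal S_{\rm sep}$ is exactly the bound of [1].

**Definition 2.** A function $g:\mathcal Z\to\mathbb R$ is *ancillary* if $\mathbb E[g(Z)|X=x]$ does not depend on $x$. The channel is *regular* if for every ancillary $g$ there are functions $a,b$ with
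$$\mathbb E[g(Z)|X=x,Y=y]=a(x)+b(y)\quad\text{whenever }\bar P_{Y|X}(y|x)>0.$$

Each of the following implies regularity:

- $X-Y-Z$, that is, the channel is physically degraded;
- $Y-X-Z$, that is, the outputs are conditionally independent;
- the matrix $\bar P_{Z|X}$ has rank $|\mathcal Z|$, since then only constants are ancillary.

The last condition holds for almost every channel with $|\mathcal Z|\le|\mathcal X|$.

### B. Main Results

#### 1) General Case

**Theorem 1.** Let $\mathcal S_{\rm in}$ be the set of pairs $(\bar P_{V|U},R_0)$ for which there are a distribution
$$P=\bar P_U\,P_{WX|U}\,\bar P_{YZ|X}\,P_{V|WY},\qquad P_{V|U}=\bar P_{V|U},\tag{3}$$
and a function $Q$ of $W$ such that
$$I(U;W)\le I(W;Y),\tag{4}$$
$$R_0\ge I(UV;W)-I(W;Y|Q)+I(UVW;Z|Q),\tag{5}$$
and at least one of the following holds:

(a) $(U,V)$ is independent of $(Q,Z)$;

(b) the channel is regular.

Then $\mathcal S_{\rm sep}\subseteq\mathcal S_{\rm in}\subseteq\mathcal S$.

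*Proof.* See Section IV-A.

**Remark 1.** For constant $Q$, the right-hand side of (5) is
$$\big[I(W;UVZ)-I(W;Y)\big]+I(UV;Z).$$
The bracket is the rate that the proof in [1] uses to coordinate $(U,V,Z)$. On a regular channel, each bit of leakage therefore costs at most one further bit of common randomness.

**Theorem 2.** For every channel and every $(\bar P_{V|U},R_0)\in\mathcal S$, there are Markov chains $U-W-V$ and $T-X-(Y,Z)$, and a function $Q$ of $T$, that satisfy (1) and
$$R_0\ge I(UV;W)-I(T;Y|Q)+I(T;Z|Q)-\min\{H(V|U),H(Y|TZ)\}.\tag{6}$$
One may take $|\mathcal W|\le|\mathcal U||\mathcal V|+1$ and $|\mathcal T|\le(|\mathcal X|+2)^2$.

*Proof.* See Section IV-B.

#### 2) Exact Results

For a given target, let $R^\star$ and $R_{\rm sep}$ be the least rates in $\mathcal S$ and $\mathcal S_{\rm sep}$, or $+\infty$ if there is none.

Call $\bar P_{Y|X}$ *nondegenerate* if it has a unique capacity-achieving input $P_X^\star$ and, under this input, distinct outputs $y$ have distinct posteriors $P^\star_{X|Y=y}$. The *matched target* is $\bar P_{UV}=P_X^\star\bar P_{Y|X}$. The following statements are proved in Section IV-C.

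**Corollary 1.** Suppose that the channel is regular and that the legitimate channel is less noisy and nondegenerate. For the matched target,
$$R^\star=I(XY;Z),\qquad R_{\rm sep}=I(XY;Z)+H(Y|XZ),$$
where $X\sim P_X^\star$.

**Example.** Let $Y=X\oplus B_1$ and $Z=X\oplus B_2$. The bits $(B_1,B_2)$ are independent of $X$, have means $0<p\le q<1/2$, and may have any joint distribution. Let $U$ be uniform and let $\bar P_{V|U}$ be binary symmetric with crossover probability $p$. With $h$ the binary entropy function, Corollary 1 gives
$$R^\star=1-H(B_2|B_1),\qquad R_{\rm sep}=1-h(q)+h(p).$$
For independent noises with $p=0.11$ and $q=0.4$, these rates are about $0.029$ and $0.529$. For independent noises and fixed $p$, their ratio tends to zero as $q\to1/2$. The formula also shows that $\mathcal S$, unlike $\mathcal S_{\rm sep}$, depends on more than the two marginal channels.

The gain persists away from the matched target. The decoder can pass $V$ through any binary channel at no cost, and $\mathcal S_{\rm sep}$ is closed. Hence, for independent noises, $R^\star<R_{\rm sep}$ on a nonempty open set of targets.

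**Corollary 2.** Suppose that $X-Y-Z$, and let $\Delta=\max_xH(Y|Z,X=x)$. For every source and target,
$$R_{\rm sep}-\Delta\le R^\star\le R_{\rm sep}.$$
If moreover $\bar P_{Y|X}$ is nondegenerate and $P_X^\star$ has full support, then $R^\star=R_{\rm sep}$ for all sources and targets if and only if $\Delta=0$.

**Corollary 3.** For every channel, if $V$ is a function of $U$ under the target, then $R^\star=R_{\rm sep}$, and $W=V$ is optimal in (1)–(2).

**Remark 2.** Case (b) cannot be replaced by case (a) in the proof of Corollary 1. In the setting of that corollary, suppose that $\bar P_{Y|X}$ is a noisy Z-channel, $Y-X-Z$, and $I(X;Z)>0$. Then no distribution satisfying (3), (4) and (a) attains $R^\star$ in (5).

### C. Comparison with Previous Results

With one encoder and no side information, the inner bound [4, Thm. 1] is that of [1] with time sharing. It lies in $\mathcal S_{\rm sep}$, with $Q$ as the time-sharing variable. Corollary 1 therefore separates Theorem 1 from both bounds.

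In the same setting, the outer bound [4, Thm. 2] subtracts $I(X;Y|Z)+H(V|U)$ from $I(UV;W)$. Theorem 2 subtracts no more than this. Its proof follows the converse in [1], and replaces the use of Fano's inequality by an estimate valid for all targets.

Corollary 3 removes the more capable assumption from [1, Cor. 1]. Its formula is not new: it is that of Kang and Liu [9] for the wiretap channel with a shared key. A related problem, in which only the reconstruction is protected, is studied in [12].

Several parts of our scheme are known.

- Hybrid codes of the form (3) appear in [5], [6]. Case (a) with constant $Q$ is implicit in the proof in [1].
- The public layer $Q$ comes from wiretap coding [9], [10], and the likelihood encoder from [2].
- Yu, Li and Li [8] use a codebook of permutations to protect uncoded transmission. Their secrecy measure is list distortion, which is insensitive to leakage of the type.

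The new step is the correction of the joint type, which makes permutations compatible with strong secrecy.

This step is the only use of regularity. An irregular example is an eavesdropper who sees only a noisy copy of the noise of a binary symmetric channel. She learns something about the distance between $X^n$ and $Y^n$, which neither node knows under uncoded transmission. We do not know whether (4)–(5) suffice for such channels without (a).

## IV. Proofs

### A. Proof of Theorem 1

Given variables satisfying (1)–(2), take $(U,W,V)$ independent of $(T,X,Y,Z)$ and use $(W,T)$ as the auxiliary variable in (3). Then (a) holds and (4)–(5) become (1)–(2). It remains to prove $\mathcal S_{\rm in}\subseteq\mathcal S$.

#### 1) Perturbing the distribution

By (3) and (4),
$$I(U;V)\le I(U;WY)\le I(UW;Y)\le I(X;Y).\tag{7}$$
If $I(X;Y)=0$, then $U$ and $V$ are independent. The encoder sends a constant and the decoder generates $V^n$ alone. So assume $I(X;Y)>0$, and discard the values of $Q$ of probability zero.

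Define a distribution $P'$ of the form (3) on new letters $W=(*,Q,X_0)$. Under $P'$, the variables $U$, $V$ and $(W,X,Y,Z)$ are mutually independent, and $V$ is uniform.

- In case (a), let $(Q,X_0)\sim P_{QX}$ and $X=X_0$.
- In case (b), let $Q\sim P_Q$, let $X_0$ be uniform and independent of $Q$, and let $P'(x|w)=\frac12\mathbb 1\{x=x_0\}+\frac1{2|\mathcal X|}$.

In both cases $I(W;Y)>0=I(U;W)$ under $P'$.

Now replace $P$ by $(1-\delta)P+\delta P'$. The component of the mixture is determined by $W$ and is independent of $U$, so (4) becomes strict. The new target has full support. Property (a) is preserved, because both components have the same $(Q,Z)$-marginal.

All quantities are continuous in $\delta$, and $\mathcal S$ is closed. It thus suffices to fix $\delta>0$ and achieve the new target at every $R_0>0$ for which (5) is strict. We keep the notation $P$ and $\bar P_{UV}$ for the new distributions.

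For small $\eta>0$, the rates
$$R_1=[I(Q;Y)-\eta]^+,\quad R_2=[I(W;Y|Q)-\eta]^+,\quad R_c=R_0-\eta>0$$
satisfy
$$R_1+R_2>I(U;W),\qquad R_2+R_c>I(UV;W)+I(UVW;Z|Q).\tag{8}$$

#### 2) Correcting the joint type

We first construct an experiment without a codebook, starting with case (b). Let $k=\lceil n^{3/4}\rceil$ and $m=n-k$.

*Randomized input statistics.* Let $\Theta$ be the space of real arrays $\theta(q,x)$ with $\sum_x\theta(q,x)=0$ for all $q$. For small $\theta\in\Theta$, define $P^\theta$ by adding $\theta(q,x)$ to $P(x|w,u)$ at each new letter $w=(*,q,x_0)$. Then $P^\theta=(1+\phi_\theta)P$, where $\phi_\theta$ is a function of $(w,x)$ and is linear in $\theta$. Moreover $P^\theta_{WUV}=P_{WUV}$, and
$$P^\theta_{QZ}=P_{QZ}+d_\theta,\qquad d_\theta(q,z)=\delta P_Q(q)\sum_x\theta(q,x)\bar P_{Z|X}(z|x).$$
Put $\mathcal D=\{d_\theta:\theta\in\Theta\}$. An array $g(q,z)$ lies in the Euclidean complement $\mathcal D^\perp$ exactly when every $g(q,\cdot)$ is ancillary.

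*The residual.* Let $\mathcal F\subseteq L^2(P)$ be the space of functions $a(w,u,x)+b(w,y)$. Decompose each indicator orthogonally as
$$\mathbb 1\{U=u,V=v\}=f_{uv}+r_{uv},\qquad f_{uv}\in\mathcal F,\quad r_{uv}\perp\mathcal F.$$
Regard $f$ and $r$ as arrays with rows $u$ and columns $v$. Let $\mathcal H$ be the space of such arrays with zero row sums, and put
$$\Sigma_r=\mathbb E_P[rr^{\mathsf T}],\qquad\bar\Sigma=\bigoplus_u\bar P_U(u)\,\Sigma(\bar P_{V|U=u}).$$
The target has full support, so $\bar\Sigma$ has range $\mathcal H$. The residual has four properties.

(R1) $r\in\mathcal H$ on the support of $P$, because functions of $u$ lie in $\mathcal F$.

(R2) $\mathbb E_{P^\theta}[r]=0$, because $1+\phi_\theta\in\mathcal F$.

(R3) $\Sigma_r\preceq\bar\Sigma$. Indeed, a function $\psi(U,V)$ is at least as close to $\mathcal F$ as it is to $\mathbb E[\psi|U]\in\mathcal F$.

(R4) $\mathbb E_P[r\,g(Q,Z)]=0$ for all $g\in\mathcal D^\perp$. Indeed, $r$ is a function of $(W,U,X,Y,V)$. By regularity, the conditional mean of $g(Q,Z)$ given these variables has the form $a(Q,X)+b(Q,Y)$, which lies in $\mathcal F$.

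*The experiment.* Draw the following independently:

- $W^m\sim P_W^{\otimes m}$;
- a uniform permutation $\Pi$ of the $n$ positions;
- $\theta$ uniform on the ball of radius $n^{-1/3}$ in $\Theta$;
- $J\sim\operatorname{Mult}(n,\bar P_U)$;
- $\zeta\sim\mathcal N(0,n\bar\Sigma-m\Sigma_r)$.

By (R1) and (R3), $\zeta$ lies in $\mathcal H$ and has covariance at least $k\bar\Sigma$.

Given $(W^m,\theta)$, generate $(\tilde U^m,X^m,Y^m,Z^m,\tilde V^m)$ memorylessly from $P^\theta(\cdot|w)$. Let $N$ be the count of the $m$ letters $(W_t,\tilde U_t,X_t,Y_t,Z_t,\tilde V_t)$, and set
$$K=\operatorname{rd}\big(J\bar P_{V|U}+\langle N,r\rangle+\zeta\big).$$
Here $(J\bar P_{V|U})(u,v)=J(u)\bar P_{V|U}(v|u)$. The map $\operatorname{rd}$ replaces each entry $s$ outside one fixed column by $\lfloor s+1/2\rfloor$, and adjusts that column to preserve the row sums.

Since $N_{UV}=\langle N,f\rangle+\langle N,r\rangle$ is an integer array,
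$$D:=K-N_{UV}=\operatorname{rd}\big(J\bar P_{V|U}-\langle N,f\rangle+\zeta\big).\tag{9}$$
Thus $D$ can be computed from $(J,N_{WUX},N_{WY},\zeta)$, without knowledge of $N_{UV}$. Its row sums are $J-N_U$.

Let $\tilde U_{m+1}^n$ be the sorted sequence with count $J-N_U$. Let $\tilde V_{m+1}^n$ be the first sequence whose joint count with it is $D$. In either step, use a fixed default sequence if the count required in that step has a negative entry. Finally, put
$$(U^n,V^n)=\Pi(\tilde U^n,\tilde V^n).$$
Denote the distribution of this experiment by $P^{\rm e}$.

By (R2), $\mathbb E_{P^\theta}[f]=\bar P_{UV}$. So for every $\theta$, the argument of $\operatorname{rd}$ in (9) has mean $k\bar P_{UV}$, and its entries are sub-Gaussian with variance proxy $O(n)$. A default is therefore used with probability $e^{-\Omega(k^2/n)}=\varepsilon_n$.

**Lemma 3.** Under $P^{\rm e}$, the distribution of $(K,N_{QZ})$ is within $O(n^{-1/6})$ of $\operatorname{Mult}(n,\bar P_{UV})\times P^{\rm e}_{N_{QZ}}$.

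*Proof.* We modify the joint distribution of $(J,\langle N,r\rangle+\zeta,N_{QZ})$ in three steps.

First, given $\theta$, the count $N$ is $\operatorname{Mult}(m,P^\theta)$ on the support of $P$. Select one letter of this support above each possible $(q,z)$. As integer coordinates, take the counts of the unselected letters and all entries of $N_{QZ}$ but one. Apply Lemma 2 and replace $\Sigma(P^\theta)$ by $\Sigma(P)$. At a cost $O(n^{-1/3})$, the count $N$ becomes the rounding of
$$\Gamma=mP^\theta+\sqrt m\,G,$$
where $G\sim\mathcal N(0,\Sigma(P))$ is independent of $(\theta,J,\zeta)$. By the choice of coordinates, $N_{QZ}$ is now a function of
$$\Gamma_{QZ}=mP_{QZ}+md_\theta+\sqrt m\,G_{QZ}.$$

Second, (R1) and (R2) show that $\langle N,r\rangle-\sqrt m\langle G,r\rangle$ is a bounded vector in $\mathcal H$. Condition on $(\theta,G,J)$ and shift $\zeta$. At a cost $O(k^{-1/2})$, this replaces $\langle N,r\rangle+\zeta$ by
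$$\xi=\sqrt m\langle G,r\rangle+\zeta\sim\mathcal N(0,n\bar\Sigma).$$

Third, write $G_{QZ}=d_\sigma+G^\perp$, where $G^\perp\in\mathcal D^\perp$ and $\sigma\in\Theta$ is linear in $G$. Given $G$, the distributions of $\theta+\sigma/\sqrt m$ and $\theta$ are within $O(|G|n^{-1/6})$. Neither $J$ nor $\xi$ involves $\theta$. At a cost $O(n^{-1/6})$, we may thus replace $\Gamma_{QZ}$ by $mP_{QZ}+md_\theta+\sqrt m\,G^\perp$.

By (R2) and (R4), the jointly Gaussian vectors $\langle G,r\rangle$ and $G^\perp$ are uncorrelated, hence independent. After the three steps, $K=\operatorname{rd}(J\bar P_{V|U}+\xi)$ is therefore independent of $N_{QZ}$.

It remains to identify the distribution of $K$. Outside an event of probability $e^{-\Omega(\log^2n)}$, we have $|J-n\bar P_U|\le\sqrt n\log n$. For such $J$, row $u$ of $\xi$ has covariance $J(u)\Sigma(\bar P_{V|U=u})$ up to a relative error $O(n^{-1/2}\log n)$. The rows are independent. By Lemma 2, the distribution of $K$ given $J$ is within $O(n^{-1/2}\log^3n)$ of $\prod_u\operatorname{Mult}(J(u),\bar P_{V|U=u})$. Averaging this product over $J$ gives $\operatorname{Mult}(n,\bar P_{UV})$.

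Restoring the original marginal of $N_{QZ}$ at most doubles the total error. ∎

Let $K'$ be the count of $(U^n,V^n)$. It is a function of $(N,J,\zeta)$, and it equals $K$ unless a default is used. Given $(N,J,\zeta)$, the sequence $(Q^m,Z^m)$ is uniform on its type class by exchangeability. Because of $\Pi$, the sequence $(U^n,V^n)$ is independently uniform on its own type class. Hence
$$I(U^nV^n;Q^mZ^m)=I(K';N_{QZ}).$$
These counts take polynomially many values. Lemma 3 and the continuity of entropy give
$$\mathbb V\big(P^{\rm e}_{U^nV^nQ^mZ^m},\bar P_{UV}^{\otimes n}P^{\rm e}_{Q^mZ^m}\big)\to0,\qquad I_{P^{\rm e}}(U^nV^n;Q^mZ^m)\to0.\tag{10}$$
Also, $J$ is independent of $Q^m$, and it is the count of $U^n$ unless a default is used. Therefore
$$\mathbb V\big(P^{\rm e}_{U^nQ^m},\bar P_U^{\otimes n}P_Q^{\otimes m}\big)\le\varepsilon_n.\tag{11}$$

In case (a), take $m=n$, $\theta=0$ and $\Pi$ the identity, with no correction. Then $P^{\rm e}=P^{\otimes n}$, and all the quantities in (10)–(11) are zero. The rest of the proof covers both cases.

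#### 3) Codebook and rate constraints

Draw $2^{mR_1}$ independent cloud centers $q^m(i)\sim P_Q^{\otimes m}$. For each $i$, each $j\le2^{mR_2}$ and each $c\le2^{mR_c}$, independently draw a codeword $(w^m,\pi)(i,j,c)$ from the distribution of $(W^m,\Pi)$ given $Q^m=q^m(i)$.

In the *ideal system* $P^{\rm id}$, the indices $(M_1,M_2,C_1)$ are uniform, and the experiment is run with the codeword they select. Averaging over the codebook recovers $P^{\rm e}$. We use throughout that
$$\prod_{t\le m}P^\theta(\cdot|w_t)\le\big(1+O(n^{-1/3})\big)^m\prod_{t\le m}P(\cdot|w_t)=2^{o(n)}\prod_{t\le m}P(\cdot|w_t).\tag{12}$$

*Decoding.* From $(Y^m,C_1)$, decode $M_1$ and then $M_2$ by joint typicality. A layer of rate zero needs no decoding. For $\theta=0$, the usual superposition analysis [11, Ch. 5] gives an exponentially small mean error probability, by the choice of $R_1$ and $R_2$. By (12), the same holds for random $\theta$.

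*Source distribution.* Fix the cloud centers and $c$. Apply Lemma 1 to the codewords indexed by $(i,j)$, with output $U^n$ and $\mu=\bar P_U^{\otimes n}$. Given $\pi$, the output determines $\tilde U^m$. The other $k$ positions contribute a factor at least $2^{-O(k)}$ to $\mu$. Hence
$$\frac\kappa\mu\le2^{o(n)}\prod_{t\le m}\frac{P(\tilde U_t|W_t)}{\bar P_U(\tilde U_t)}.$$
Fix $\frac1m\log\gamma$ strictly between $I(U;W)$ and $R_1+R_2$. By Hoeffding's inequality, both terms in Lemma 1 are exponentially small on average over the cloud centers. The mean output distribution is the average over $i$ of $P^{\rm e}_{U^n|Q^m=q^m(i)}$. So (11) yields
$$\mathbb E\,\mathbb V\big(P^{\rm id}_{U^nC_1},\bar P_U^{\otimes n}P_{C_1}\big)\le\varepsilon_n.\tag{13}$$

*Coordination and secrecy.* Fix the cloud centers and $i$. Apply Lemma 1 to the codewords indexed by $(j,c)$, with output $(U^n,V^n,Z^m)$ and $\mu=\bar P_{UV}^{\otimes n}\times\prod_tP_{Z|Q}(\cdot|q_t(i))$. As before, and using (12),
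$$\frac\kappa\mu\le2^{o(n)}\prod_{t\le m}\frac{P(\tilde U_t,\tilde V_t,Z_t|W_t)}{\bar P_{UV}(\tilde U_t,\tilde V_t)\,P(Z_t|Q_t)}.$$
Under $P$, the logarithm of each factor has mean
$$H(UV)+H(Z|Q)-H(UVZ|W)=I(UV;W)+I(UVW;Z|Q).$$
Let $\hat P$ be the distribution in which $M_1$ is uniform and $(U^n,V^n,Z^m)$ follows $P^{\rm e}(\cdot|Q^m=q^m(M_1))$. Then (8), (12) and Hoeffding's inequality give
$$\mathbb E\,\mathbb V\big(P^{\rm id}_{M_1U^nV^nZ^m},\hat P\big)\le\varepsilon_n.\tag{14}$$
By (10),
$$\mathbb E\,\mathbb V(\hat P_{U^nV^n},\bar P_{UV}^{\otimes n})\to0,\qquad\mathbb E\,I_{\hat P}(U^nV^n;M_1Z^m)\le I_{P^{\rm e}}(U^nV^n;Q^mZ^m)\to0.\tag{15}$$
The first statement follows from convexity. The second follows from $I(A;B)\le\mathbb D(P_{A|B}\|\nu\,|P_B)$ with $\nu=P^{\rm e}_{U^nV^n}$.

By Markov's inequality, there is a codebook for which the decoding error probability and the four quantities in (13)–(15) are each at most six times their means. Fix it.

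#### 4) Encoder and decoder

In case (b), the message $L=(J,N_{WUX})$ has $O(\log n)$ bits. Encrypt it with a one-time pad $C_2$ and send it in the last $k$ channel uses. The legitimate channel has positive capacity, so the error probability can be made $e^{-\Omega(k)}$. For large $n$, the pair $C=(C_1,C_2)$ has at most $nR_0$ bits. In case (a), $L$ and $C_2$ are absent.

Append this transmission to the ideal system, in which $V^n$ is still formed from the true $L$. The pad makes $Z_{m+1}^n$ independent of $(U^n,V^n,Z^m)$.

The ideal system has the structure of a code. The sequence $U^n$ is determined by the codeword, $\tilde U^m$ and $J$. So the channel outputs depend on $(U^n,C,M_1,M_2,L)$ only through $X^n$. By (9), $V^n$ is generated from $(M_1,M_2,C_1,L,Y^m)$ and local randomness, which includes $\zeta$.

The actual encoder, given $(U^n,C_1)$, samples $(M_1,M_2,X^m,L)$ from their conditional distribution under $P^{\rm id}$. It acts arbitrarily where this is undefined. The actual decoder estimates $(M_1,M_2,L)$ and then forms $V^n$ as in the ideal system.

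By (13) and the two error bounds, the actual and ideal distributions of $(U^n,V^n,Z^n)$ are within $\varepsilon_n$. On alphabets of size $2^{O(n)}$, a distance $\varepsilon_n$ changes mutual information by $o(1)$. Now (14) and (15) give both conditions of Definition 1. ∎

### B. Proof of Theorem 2

Consider a sequence of codes as in Definition 1, and write $S^n=(U^n,V^n)$. By secrecy,
$$nR_0\ge I(S^n;C|Z^n)=I(S^n;CZ^n)-o(n)=I(S^n;CY^n)-A_1-A_2-o(n),\tag{16}$$
where
$$A_1=I(U^n;Y^n|C)-I(U^n;Z^n|C),$$
$$A_2=I(V^n;Y^n|U^nC)-I(V^n;Z^n|U^nC).$$
Let $\tau$ be an independent uniform time index, and let $U,V,X,Y,Z$ be the letters at time $\tau$. Set
$$W=(\tau,C,Y^n),\qquad Q=(\tau,C,Y^{\tau-1},Z_{\tau+1}^n),\qquad T=(Q,U^n).$$
The structure of the decoder gives $U-W-V$. The channel is memoryless and has no feedback, so $T-X-(Y,Z)$.

The source is i.i.d. and independent of $C$. Hence
$$nI(U;W)\le I(U^n;Y^n|C)=\sum_tI(U^n;Y_t|CY^{t-1})\le nI(T;Y),$$
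which is (1).

Coordination and the continuity of entropy give $H(S^n)=nH(UV)-o(n)$. Since $H(S^n|CY^n)\le nH(UV|W)$,
$$I(S^n;CY^n)\ge nI(UV;W)-o(n).$$
The Csiszár sum identity [11, Sec. 2.3] gives
$$A_1=\sum_t\big[I(U^n;Y_t|CY^{t-1}Z_{t+1}^n)-I(U^n;Z_t|CY^{t-1}Z_{t+1}^n)\big]=n\big[I(T;Y|Q)-I(T;Z|Q)\big].$$
Finally,
$$A_2\le I(V^n;Y^n|U^nCZ^n)\le\min\{H(V^n|U^n),H(Y^n|U^nCZ^n)\}\le n\min\{H(V|U),H(Y|TZ)\}.$$
Substituting into (16) gives (6) up to $o(1)$, for a distribution of $(U,V)$ that tends to the target.

The constraints involve only the separate marginals of $(U,W,V)$ and $(Q,T,X,Y,Z)$. Apply the support lemma [11, App. C] three times.

- For $W$, preserve $P_{UV}$, $H(U|W)$ and $H(UV|W)$.
- For $Q$, preserve $P_X$, $H(Y|T)$, $H(Y|TZ)$ and $I(T;Y|Q)-I(T;Z|Q)$.
- For $T$ given each $Q=q$, preserve the conditional versions of $P_X$, $H(Y|T)$, $H(Z|T)$ and $H(Y|TZ)$.

This gives the stated alphabet sizes. Compactness then lets us pass to the limit in $n$. It also shows that the outer region is closed, so it contains $\mathcal S$. ∎

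### C. Proofs of the Exact Results

#### 1) Corollary 1

Take $W$ and $Q$ constant, $X=U$ and $V=Y$ in Theorem 1(b). This gives $R^\star\le I(XY;Z)$.

For the converse, $I(U;V)$ equals the capacity of $\bar P_{Y|X}$. So (1) forces equality throughout
$$I(U;V)\le I(U;W)\le I(T;Y)\le I(X;Y).$$
This has two consequences.

First, $P_X=P_X^\star$ and $I(X;Y|T)=0$. Inputs that occur with the same value of $T$ thus have identical rows in $\bar P_{Y|X}$. Since $P_X^\star$ is unique, the rows in its support are distinct. So $X$ is a function of $T$.

Second, $I(U;W|V)=0$. Together with $U-W-V$, this gives $P_{U|W=w}=\bar P_{U|V=v}$ whenever $P(w,v)>0$. The posteriors are distinct, so $V$ is a function of $W$ and $I(UV;W)=H(V)=H(Y)$.

The right-hand side of (2) therefore equals
$$H(Y)-I(X;Y|Q)+I(X;Z|Q)=H(Y|X)+I(X;Z)+\big[I(Q;Y)-I(Q;Z)\big].$$
The bracket is nonnegative, and it vanishes for constant $Q$. The choice $W=V$, $T=X$ is feasible, so
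$$R_{\rm sep}=H(Y|X)+I(X;Z)=I(XY;Z)+H(Y|XZ).$$
The bound (6) is smaller by at most $H(Y|TZ)=H(Y|XZ)$. Hence $R^\star\ge I(XY;Z)$. ∎

#### 2) Corollary 2

If $X-Y-Z$, then $I(T;Y|Q)-I(T;Z|Q)=I(T;Y|QZ)$. The amount subtracted from $I(UV;W)$ in (6) is thus at most
$$I(T;Y|QZ)+H(Y|TZ)=H(Y|QZ)\le H(Y|Z)\le I(X;Y)-I(X;Z)+\Delta.$$
Also $I(T;Y)\le I(X;Y)$. So if $R_0$ satisfies Theorem 2, then $R_0+\Delta$ satisfies (1)–(2) with $T=X$ and constant $Q$. This proves the inequalities, and equality when $\Delta=0$.

A degraded channel is regular, and its legitimate channel is less noisy. If $\Delta>0$ and $P_X^\star$ has full support, then $H(Y|XZ)>0$ under $P_X^\star$. Corollary 1 then gives a target with $R^\star<R_{\rm sep}$. ∎

#### 3) Corollary 3

When $H(V|U)=0$, the bound (6) coincides with (2). Moreover, $U-W-V$ implies $H(V|W)=I(U;V|W)=0$. So $I(U;W)$ and $I(UV;W)$ are both at least $H(V)$, with equality for $W=V$. ∎

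#### 4) Remark 2

Label the Z-channel so that input $0$ is noiseless. For the matched target, equality holds throughout (7), so $I(U;W)=I(W;Y)$. Apply the argument of Corollary 1 with $(U,W)$ in place of $T$ and $(W,Y)$ in place of $W$. It shows that $P_X=P_X^\star$, that $X$ is a function of $(U,W)$, that $V$ is a function of $(W,Y)$, and that $P_{U|WY}=\bar P_{U|V}$.

It follows that $H(UVZ|W)=H(U|W)+H(YZ|X)-H(Y|WUVZ)$. The right-hand side of (5) then equals
$$I(XY;Z)+\big[I(Q;Y)-I(Q;Z)\big]+H(Y|WUVZ).$$
Attaining $R^\star$ thus requires $H(Y|WUVZ)=0$. Condition on a value $w$ of positive probability.

- If $X\equiv1$, then $Y$ is random and independent of $(U,Z)$. Both outputs give the same posterior, so $V$ is constant. This contradicts $H(Y|WUVZ)=0$.
- If $X$ is not constant, it is a bijective function of $U$. Only $Y=1$ determines $U$, so matching the posteriors forces $(U,V)=(X,Y)$. Matching them at $Y=0$ also forces $P_{X|W=w}=P_X^\star$.
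- Values $w$ with $X\equiv0$ are now excluded, because $P_X=P_X^\star$.

Hence $(U,V)=(X,Y)$. Since $I(X;Z)>0$, condition (a) fails. ∎
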